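# Anchored Cutting Planes: One-Pass Empirical Risk Minimization with Exponent 2/3 for Lipschitz Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who is shown $k$ convex functions can store them all and minimize their average, or can read each one once and discard it. We ask how close the second learner can come to the first, and present a method called anchored cutting planes (ACP). It evaluates at most two subgradients of each function and stores $O(n^2\log k)$ numbers.

Suppose the functions are $L$-Lipschitz near a convex body of diameter $R$ in $\mathbf R^n$ and arrive in uniformly random order. Suppose also that $k$ is known and exceeds a constant times $n^4\log^6k$. With high probability, ACP then minimizes the average to within $O(LR\varepsilon)$, where $\varepsilon=(n/k)^{2/3}\log^2k$. If the average is $\mu$-strongly convex, the output lies within $O(L\varepsilon/\mu)$ of the exact minimizer. No differentiability is needed.

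For fixed $n$, the exponent $2/3$ is optimal among one-pass methods with $k^{o(1)}$ bits of memory, even if they inspect each function in full. Methods that see only one subgradient per function cannot improve on the exponent $1/2$.

## 1 Introduction

Given convex functions $f_1,\dots,f_k$ on $\mathbf R^n$, the empirical risk minimizer (ERM) minimizes $F=\frac1k\sum_if_i$. It is the estimator that most of statistical theory describes, but computing it normally requires many passes over stored data.

Stochastic gradient descent (SGD) reads each function once. Its error is of order $k^{-1/2}$, the same order as the sampling error of the ERM. A bound of that size does not allow finer properties of the ERM, such as its limit distribution, to be transferred to SGD.

Ryu and Boyd [RB] asked whether an online method can do better by using each function in full. They studied stochastic proximal iteration and showed that it is more stable than SGD, with the same asymptotic rate. This leaves a quantitative question. How accurately can any one-pass method with little memory reproduce the ERM, and how much of each function does it need to see?

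In this paper we answer the question for Lipschitz convex functions in fixed dimension, read in random order, with $k$ known. The table suppresses the dimension, the problem constants, and factors $k^{o(1)}$.

| Access to each function | Memory | Gap in $F$ | Distance to the ERM, $F$ strongly convex |
|---|---|---|---|
| One subgradient | Unlimited | At least $k^{-1/2}$ | At least $k^{-1/2}$ |
| Two subgradients | Polylogarithmic | At most $k^{-2/3}$ | At most $k^{-2/3}$ |
| Entire function | $k^{o(1)}$ bits | At least $k^{-2/3}$ | At least $k^{-2/3}$ |

Thus a one-pass method can come polynomially closer to the ERM than the sampling scale $k^{-1/2}$, whatever the kinks of the functions and the shape of the constraint set. A second subgradient is enough for this, and further access does not improve the exponent.

Section 2 defines the model and the algorithm. Section 3 develops the main tool, a form of variance reduction that needs no smoothness. Section 4 gives the upper bounds and Section 5 the lower bounds. Sections 6 and 7 discuss cost and examples, and Section 8 lists open questions.

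**Note.** The proofs are collected in Appendices A to C.

## 2 Problem Setup and Algorithms

### 2.1 Notation and Terminology

The feasible set $C\subset\mathbf R^n$ is compact and convex, with nonempty interior and diameter $R$. Each $f_i$ is convex and $L$-Lipschitz on an open convex set containing $C$, and comes with a fixed choice of subgradient $g_i(x)\in\partial f_i(x)$. We write
$$F(x)=\frac1k\sum_{i=1}^kf_i(x),\qquad G(x)=\frac1k\sum_{i=1}^kg_i(x),$$
and let $x^\star$ be a minimizer of $F$ over $C$. So $x^\star$ always denotes the *empirical* minimizer.

For $\mu>0$, the *growth defect* is
$$\kappa(\mu)=\max_{x\in C}\Big\{\frac\mu2\|x-x^\star\|^2-\big(F(x)-F(x^\star)\big)\Big\}.$$
It lies between $0$ and $\mu R^2/2$, and it vanishes if $F$ is $\mu$-strongly convex.

We put $\ell=\log k$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. We write $\operatorname{avg}_B$ for an average over $i\in B$.

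### 2.2 Random Order Model

The list of functions is arbitrary and is presented in uniformly random order. We write $f_i$ for the function in position $i$. The algorithm knows $k$ and $C$, and it cannot return to a function after moving on.

This model includes i.i.d. random functions, because an i.i.d. sample is in uniformly random order given its unordered contents.

### 2.3 Earlier One-Pass Methods

For general Lipschitz convex losses, the standard guarantee for SGD has order $k^{-1/2}$ [NJLS09]. Shamir [Sha16] obtained rates of this order for several classes of problems sampled without replacement.

Finer comparisons with the ERM have relied on more structure. For smooth problems, averaged SGD has the same limit law as the ERM [PJ92], and so do averaged proximal methods [AD19]. Finite-sample versions for smooth problems appear in [FGKS15, LMWJ22, JP26]. Duchi and Ruan [DR21] and Davis, Drusvyatskiy and Jiang [DDJ24] treat constrained and nonsmooth problems that become smooth along an active manifold.

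The closest precedent concerns the median. McGregor and Valiant [MV12] showed that one pass over a shuffled list, with very little memory, finds an element whose rank is within $k^{1/3+o(1)}$ of the middle. This matches a lower bound of Guha and McGregor [GM09]. After division by $k$, it is the exponent $2/3$ for the functions $|x-\omega|$ on the line. We know of no earlier result of this kind for general convex functions.

### 2.4 Anchored Cutting Planes

Fix a set $\mathcal N\subset C$ of at most $(3k^3)^n$ points such that every point of $C$ is within $Rk^{-3}$ of $\mathcal N$. Subgradients are evaluated only on $\mathcal N$. Set
$$T=\lceil7n\ell\rceil,\qquad W=\lceil\ell\rceil,\qquad m=2T\big\lceil(nk^2)^{1/3}\big\rceil .$$
We assume $k\ge4Wm$, which holds once $k$ exceeds a large enough constant times $n^4\log^6k$.

The stream is cut into stages. Stage $j$ reads positions $t_j+1,\dots,t_{j+1}$, where $t_0=0$ and $t_{j+1}=t_j+m_j$. For $j<W$ we take $m_j=m$. For $j\ge W$, the length $m_j$ is the largest multiple of $m$ not exceeding
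$$\min\{t_j,\ (k-t_j)/2\}.$$
We stop at the first $J\ge W$ with $k-t_J<2m$. The stages therefore grow at first and shrink toward the end.

An *anchor* is a probability distribution $\lambda$ on at most $T$ points of $\mathcal N$. We write $G(\lambda)=\mathbf E_{c\sim\lambda}G(c)$. Stage $j$ starts with an anchor $\lambda_j$ and an estimate $v_j$ of $G(\lambda_j)$. Initially $\lambda_0$ is any point mass and $v_0=0$.

For every function in stage $j$, we draw $c_i\sim\lambda_j$ independently and evaluate $g_i(c_i)$. The second subgradient is used as follows.

**Search.** Split the first half of the stage into $T$ consecutive batches $B_1,\dots,B_T$ of equal size, and put $P_0=C$. For $u=1,\dots,T$, let $w_u$ be the centroid of $P_{u-1}$, let $x_u$ be a nearest point of $\mathcal N$, and set
$$h_u=v_j+\operatorname{avg}_{B_u}\big(g_i(x_u)-g_i(c_i)\big),\qquad P_u=\{x\in P_{u-1}:h_u^T(x-w_u)\le0\}.$$
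The new anchor $\lambda_{j+1}$ gives $x_u$ probability $\pi_u$, where the probability vector $\pi$ minimizes
$$\max_{y\in C}\ \sum_{u=1}^T\pi_u\,h_u^T(x_u-y). \tag{1}$$

**Transfer.** Let $B'$ be the second half of the stage. For $i\in B'$, draw $c_i'\sim\lambda_{j+1}$ independently. If $j<W$, set $v_{j+1}=\operatorname{avg}_{B'}g_i(c_i')$. Otherwise set
$$v_{j+1}=\frac1{t_{j+1}}\Big(t_jv_j+\sum_{i=t_j+1}^{t_{j+1}}g_i(c_i)\Big)+\operatorname{avg}_{B'}\big(g_i(c_i')-g_i(c_i)\big). \tag{2}$$

The output $\hat x$ is the mean of $\lambda_J$. The algorithm has no step size and uses neither $L$ nor $\mu$.

Several of its parts are borrowed. The search is the center of gravity method [Lev65, New65], and the weights in (1) form an accuracy certificate in the sense of [NOR10]. Subtracting a second gradient of the same function is the device of SVRG [JZ13], and (2) is a stagewise form of the ROOT-SGD recursion [LMWJ22]. Refining an estimate repeatedly as the stream runs out follows [MV12].

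What we add is the use of the certificate as a *random reference point* for variance reduction. The next section explains why this removes the need for smoothness.

## 3 Analysis Preliminaries

Fix $\mu>0$. The algorithm commutes with translation and scaling, so in this section we take $x^\star=0$ and $L=\mu=1$. Write $\kappa=\kappa(1)$ and $d(x)=F(x)-F(0)$. Then
$$\|x\|^2\le2\big(d(x)+\kappa\big),\qquad x\in C. \tag{3}$$
Since $d(x)\le\|x\|$, this gives $\|x\|\le1+\sqrt{1+2\kappa}$. If $\kappa>1$, then $d\le3\kappa$ on all of $C$ and there will be nothing to prove. We therefore assume $\kappa\le1$, so that $R\le6$.

### 3.1 Separating the Noise at the Optimum

By the optimality condition, there are $g_i^\star\in\partial f_i(0)$ whose average $G^\star$ satisfies $(G^\star)^Tx\ge0$ on $C$. We choose them before the list is shuffled. Define
$$\xi_i=g_i^\star-G^\star,\qquad d_i(x)=f_i(x)-f_i(0)-\xi_i^Tx,\qquad a_i(x)=g_i(x)-\xi_i .$$

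The vectors $\xi_i$ sum to zero and have norm at most $2$. The functions $d_i$ are convex and *nonnegative* on $C$, and their average is $d$. Their subgradients $a_i$ have norm at most $3$ and average $G$.

Variance control through nonnegativity is also central to the analysis of the ERM in [CLY23]. Here we need it for subgradients.

### 3.2 Good Anchors

We call an anchor $\lambda$ *$\gamma$-good* if
$$\mathbf E_{c\sim\lambda}\,G(c)^T(c-y)\le\gamma+d(y)\qquad\text{for all }y\in C.$$
Taking $y=0$ and using convexity shows that the mean $\bar c$ of a $\gamma$-good anchor satisfies $d(\bar c)\le\gamma$.

We measure the subgradients at an anchor, in a direction $z$, by
$$M(\lambda,z)=\mathbf E_{c\sim\lambda}\,\frac1k\sum_{i=1}^k|a_i(c)^Tz| .$$
A point is regarded as a one-point anchor.

**Lemma 1.** *For $c,y\in C$,*
$$M(c,c-y)\le G(c)^T(c-y)+2d(y).$$
*If $\lambda$ is $\gamma$-good, then $M(\lambda,y)\le2\gamma+3d(y)$ for all $y\in C$.*

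Near a kink, the vectors $a_i(c)$ can stay large however close $c$ is to the minimizer. Lemma 1 says that at a good anchor they are nevertheless small along every direction that leads to a nearly optimal point.

### 3.3 Quantifying Randomness

For an interval $B$ of positions with draws $c_i\sim\lambda$, define the *fluctuation*
$$\zeta(B,\lambda)=\operatorname{avg}_Ba_i(c_i)-G(\lambda).$$
The fluctuations of stage $j$ are those of each search batch at $x_u$ and at $\lambda_j$, of the second half at $\lambda_j$ and at $\lambda_{j+1}$, and of the whole stage at $\lambda_j$.

**Lemma 2.** *There is a number $\Gamma$ with $1\le\Gamma\lesssim n\ell$ such that the following hold with probability at least $1-1/k$. Every interval $B$ satisfies*
$$\Big\|\sum_{i\in B}\xi_i\Big\|\lesssim\sqrt{|B|\ell}. \tag{4}$$
*Every fluctuation of every stage satisfies, for all $z\in\mathbf R^n$,*
$$|\zeta(B,\lambda)^Tz|\le\sqrt{\frac{\Gamma\|z\|M(\lambda,z)}{|B|}}+\frac{\Gamma\|z\|}{|B|}. \tag{5}$$

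This is where the net $\mathcal N$ is needed. Over a continuum of points, empirical subgradients need not converge uniformly; see the discussion in [ADS26].

### 3.4 The Search as a Contraction

Let $e_j=v_j-G(\lambda_j)$, and let $b_j=m_j/(2T)$ be the batch size of stage $j$.

**Lemma 3.** *On the event of Lemma 2, assume that:*

- *$\lambda_j$ is $\gamma$-good, with $\gamma\ge\kappa$,*
- *$\Gamma\le10^{-4}\,b_j\sqrt\gamma$,*
- *$|e_j^Ty|\le(\gamma+d(y))/100$ for all $y\in C$.*

*Then $\lambda_{j+1}$ is $(\gamma/8)$-good.*

The batch size required here has order $\gamma^{-1/2}$. Estimating a subgradient to Euclidean accuracy $\sqrt\gamma$ would take order $\gamma^{-1}$ samples.

## 4 Non-Asymptotic Analysis

We now return to general $L$ and $\mu$, and write
$$\varepsilon=(n/k)^{2/3}\log^2k .$$

### 4.1 Rate of Convergence

**Theorem 1.** *Assume that:*

- *$f_1,\dots,f_k$ are convex and $L$-Lipschitz on an open convex set containing $C$,*
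- *they are read in uniformly random order,*
- *$k\ge4Wm$.*

*Then for every $\mu>0$, with probability at least $1-1/k$, the output of ACP satisfies*
$$F(\hat x)-F(x^\star)\lesssim\kappa(\mu)+\frac{L^2\varepsilon^2}{\mu}. \tag{6}$$
*In particular, with the same probability,*
$$F(\hat x)-F(x^\star)\lesssim LR\,\varepsilon .$$
*If $F$ is $\mu$-strongly convex, or more generally if $\kappa(\mu)=0$, then with the same probability*
$$F(\hat x)-F(x^\star)\lesssim\frac{L^2\varepsilon^2}\mu,\qquad\|\hat x-x^\star\|\lesssim\frac{L\varepsilon}\mu .$$

### 4.2 Independent Samples

For i.i.d. functions it suffices to have curvature in expectation. The functions themselves may be piecewise linear.

**Theorem 2.** *Assume that:*

- *the $f_i$ are i.i.d., convex, and $L$-Lipschitz on an open convex set containing $C$,*
- *$\bar F=\mathbf Ef_1$ is finite on $C$,*
- *$k\ge4Wm$.*

*Then each of the following holds with probability at least $1-2/k$.*

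*(a) If $\bar F$ is $\mu$-strongly convex on $C$, then*
$$\|\hat x-x^\star\|\lesssim L\varepsilon/\mu,\qquad F(\hat x)-F(x^\star)\lesssim L^2\varepsilon^2/\mu .$$

*(b) If $\bar F(x)\ge\bar F(x^\circ)+\frac\mu2\|x-x^\circ\|^2$ on $C$ for some $x^\circ\in C$, then*
$$F(\hat x)-F(x^\star)\lesssim\frac{L^2}\mu\,\varepsilon\Big(\varepsilon+\sqrt{n\ell/k}\Big).$$

For a fixed problem, part (a) gives $\sqrt k\,(\hat x-x^\star)\to0$ in probability. So ACP has the same limit law as the ERM at the scale $k^{-1/2}$, whenever that law exists and whether or not it is Gaussian. No active manifold or strict complementarity is assumed.

Part (b) gives a gap of order $k^{-7/6}$ up to logarithms. This meets the $o_P(1/k)$ tolerance that the standard theory of M-estimators allows [vdV98, Theorem 5.23].

### 4.3 Proof Outline and Remarks

Ignore $n$ and logarithms, and take $\kappa=0$. The recursion (2) gives equal weight to the noise vectors $\xi_i$ read after the first $W$ stages. The full list of these vectors sums to zero. Hence, when $r\le k/2$ functions remain, their contribution to $e_j$ is only about $\sqrt r/k$. This permits an anchor of quality $\gamma\approx r/k^2$.

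By Lemma 3, improving such an anchor takes about $\gamma^{-1/2}=k/\sqrt r$ functions. That many are available as long as $r\gtrsim k^{2/3}$. The final quality is therefore $\gamma\approx k^{-4/3}$.

The remaining issue is that every transfer leaves a permanent error in $v_j$. The stage lengths are chosen so that each stage contributes about the same error, and there are only $O(\log k)$ stages.

## 5 Lower Bounds

Both lower bounds hold on $C=[0,1]$ and allow randomized algorithms. Here $c>0$ is an absolute constant and $k$ is sufficiently large.

### 5.1 One Subgradient per Function

**Theorem 3.** *Assume that the algorithm chooses one point $x_i$ for each function, based on its earlier observations, and observes only $g_i(x_i)$. Its memory is unlimited. Then:*

*(a) There is a distribution of $3$-Lipschitz, $\frac1{100}$-strongly convex functions such that, on an i.i.d. sample, $|\hat x-x^\star|\ge ck^{-1/2}$ with probability at least $1/3$.*

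*(b) There is a list of $1$-Lipschitz convex functions such that, in random order, $F(\hat x)-F(x^\star)\ge ck^{-1/2}$ with probability at least $1/3$.*

### 5.2 Entire Functions with Limited Memory

**Theorem 4.** *Assume that the algorithm sees each function in full but keeps at most $S$ bits between functions, where $1\le S\le k^{1/3}$. It may use its position in the stream, unlimited computation, and a read-only random string. Then:*

*(a) There is a distribution of $3$-Lipschitz, $\frac1{100}$-strongly convex functions such that, on an i.i.d. sample, $|\hat x-x^\star|\ge c(kS)^{-2/3}$ with probability at least $1/3$.*

*(b) There is a list of $1$-Lipschitz convex functions such that, in random order, $F(\hat x)-F(x^\star)\ge ck^{-2/3}S^{-5/3}$ with probability at least $1/3$.*

### 5.3 Proof Outline and Remarks

In Theorem 3, the ERM sits at a kink shared by about $\sqrt k$ functions. A single subgradient does not distinguish these functions from linear noise.

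In Theorem 4 there are many kinks. The last few functions decide which kink is the ERM, but they rarely reveal its position. This adapts the indexing argument of [GM09] for the median. The theorem covers every proximal method with the stated memory.

## 6 Computational Efficiency

Each function costs at most two subgradient evaluations, two draws from an anchor, and $O(n)$ arithmetic operations.

In addition, the whole pass needs $O(n\log^2k)$ centroids and $O(\log k)$ solutions of the convex problem (1). These computations do not touch the data. Exact centroids are expensive when $n$ is large. For fixed $n$ and a fixed polytope $C$, however, their total arithmetic cost is polylogarithmic in $k$.

The state consists of two anchors, $T$ cuts, and a few running sums, or $O(n^2\log k)$ numbers. The centroids are determined by the $h_u$ and need not be stored.

If $L$ is known, $O(\log k)$ bits per number suffice. In the units of Section 3, rounding then changes each $h_u$, each $v_j$, and the value of (1) by at most $k^{-2}$. The proofs absorb these errors, because Lemma 3 is used only with $\gamma\ge10^8k^{-2}$. So ACP runs in $O(n^2\log^2k)$ bits, and for fixed $n$ it matches Theorem 4 up to powers of $\log k$.

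## 7 Examples

### 7.1 Support Vector Machine

Let $f_i(x)=\max\{0,1-y_i\omega_i^Tx\}+\frac\mu2\|x\|^2$, with $\|\omega_i\|\le1$ and $y_i=\pm1$. The minimizer lies in the ball of radius $1/\mu$, near which we may take $L=3$.

For any such data set with $k\ge4Wm$, Theorem 1 shows that one shuffled pass comes within $O(\varepsilon/\mu)$ of the exact solution with high probability. Any number of points may lie exactly on the margin.

### 7.2 Quantile Regression

Let $f_i(x)=\max\{\tau(y_i-\omega_i^Tx),\,(\tau-1)(y_i-\omega_i^Tx)\}$, with $0<\tau<1$ and i.i.d. data. Suppose $\mathbf E|y|<\infty$, the features are bounded, and $\mathbf E\,\omega\omega^T\succ0$. Suppose also that the conditional density of $y$ is bounded below by a positive constant on $\{\omega^Tx:x\in C\}$.

Then $\bar F$ is strongly convex and Theorem 2(a) applies. The density need not be continuous, and the solution may lie on the boundary of $C$.

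## 8 Conclusion and Further Directions

For Lipschitz convex functions in fixed dimension and random order, $2/3$ is the optimal exponent for approximating the ERM in one pass with polylogarithmic memory. Two subgradients per function attain it and one does not.

We have not shown that the dependence on $n$ or the logarithms are optimal. Our bound improves on $k^{-1/2}$ only when $k$ exceeds about $n^4$, and it would be valuable to lower this threshold. We also do not know whether $O(n)$ stored numbers suffice, or what the best exponent is when $k$ is unknown.

Finally, Theorem 4(b) concerns shuffled lists. For i.i.d. functions with no curvature, the best exponent may be larger than $2/3$.

# Appendices

Appendix A collects standard facts and two routine lemmas. Appendix B proves the upper bounds, and Appendix C constructs the examples behind the lower bounds. The normalization of Section 3 is in force through the proof of Theorem 1.

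## A Auxiliary Results

Besides the inequalities of Chernoff, Hoeffding, Fano and Pinsker, we use the following.

- **Grünbaum's inequality** [Grü60]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **Bernstein's inequality.** Take $b$ independent variables, bounded in absolute value by $D$, with average second moment at most $V$. With probability at least $1-2e^{-\tau}$, their average is within $O(\sqrt{V\tau/b}+D\tau/b)$ of its expectation.
- **Pinelis's inequality** [Pin94]. A sum of $b$ independent mean-zero Euclidean vectors of norm at most $D$ has norm at most $D\sqrt{2b\tau}$ with probability at least $1-2e^{-\tau}$.

The last two bounds also hold for uniform sampling without replacement. Both are proved by bounding the expectation of a convex function of the sum, and such an expectation can only decrease without replacement [Hoe63, Theorem 4; GN10].

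**Lemma 4.** *In every stage, the optimal value of (1) is at most $12/k^2$.*

*Proof.* We have $\|v_{j+1}\|\le\max\{\|v_j\|,1\}+2$ and $J\le k/m$. Hence $\|h_u\|\le2J+3\le k$.

If some $h_u$ is zero, put all the weight on it. Otherwise Grünbaum's inequality gives
$$\operatorname{vol}P_T\le(1-1/e)^T\operatorname{vol}C<k^{-3n}\operatorname{vol}C.$$
For any $y\in C$, the set $y+k^{-3}(C-y)\subset C$ therefore contains a point $y'$ outside $P_T$. So $h_u^T(w_u-y')<0$ for some $u$. Both $\|x_u-w_u\|$ and $\|y-y'\|$ are at most $6k^{-3}$, so $h_u^T(x_u-y)\le12/k^2$. The minimax theorem gives the claim. $\square$

Write $r_j=\min\{t_j,k-t_j\}$.

**Lemma 5.** *We have $J\lesssim\ell$. For $W\le j<J$,*
$$r_j\ge m,\qquad m_j\ge\frac{r_j}4,\qquad t_{j+1}\le2t_j,\qquad\frac{r_j}{8t_j^2}\le\frac{r_{j+1}}{t_{j+1}^2}\le\frac{r_j}{t_j^2}.$$

*Proof.* For these $j$, the number $\min\{t_j,(k-t_j)/2\}$ is at least $m$. Rounding it down to a multiple of $m$ loses at most a factor $2$. This gives the first three inequalities and $r_{j+1}\ge r_j/2$. The last two follow, since $\min\{t,k-t\}/t^2$ is decreasing.

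While $t_j\le k/3$, each stage doubles $t_j$. After that, each stage multiplies $k-t_j$ by at most $3/4$. Hence $J\lesssim\ell$. $\square$

## B Main Results

**Proof of Lemma 1.** Convexity and nonnegativity of $d_i$ give
$$a_i(c)^T(c-y)\ge d_i(c)-d_i(y)\ge-d_i(y).$$
Therefore $|a_i(c)^T(c-y)|\le a_i(c)^T(c-y)+2d_i(y)$. Averaging over $i$ proves the first claim.

For the second, write $y=c-(c-y)$ and apply the first claim at $0$ and at $y$:
$$M(\lambda,y)\le\mathbf E\,G(c)^Tc+\mathbf E\,G(c)^T(c-y)+2d(y)\le2\gamma+3d(y).\qquad\square$$

**Proof of Lemma 2.** The functions in a fixed interval form a uniform sample without replacement. Pinelis's inequality and a union bound over at most $k^2$ intervals give (4).

Let $\mathcal Z$ be a $(1/k)$-net of the unit sphere with at most $(3k)^n$ points. Fix an interval $B$, a point $c\in\mathcal N$, and $z\in\mathcal Z$. The numbers $a_i(c)^Tz$ are bounded by $3$, and their mean square over the list is at most $3M(c,z)$.

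There are $k^{O(n)}$ triples $(B,c,z)$. By Bernstein's inequality, with probability at least $1-1/(3k)$ the following holds for all of them. The averages over $B$ of $a_i(c)^Tz$ and of $|a_i(c)^Tz|$ differ from their averages over the whole list by
$$O\Big(\sqrt{n\ell\,M(c,z)/|B|}+n\ell/|B|\Big). \tag{7}$$
We may average this statement over $c\sim\lambda$ and apply Jensen's inequality. It then holds with $M(\lambda,z)$ for every anchor $\lambda$, including anchors that depend on the order.

Now consider one of the at most $3k$ fluctuations $\zeta(B,\lambda)$. Condition on an order satisfying (7) and on the earlier draws that determine $\lambda$. The variables $a_i(c_i)^Tz$, for $i\in B$, are then independent and bounded by $3$. By (7), their average second moment is $O(M(\lambda,z)+n\ell/|B|)$.

Apply Bernstein's inequality again, with a union bound over $\mathcal Z$ and over the fluctuations. It bounds the deviation of their average from its conditional mean by the expression (7), with $\lambda$ in place of $c$. Adding the two deviations proves (5) for $z\in\mathcal Z$.

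Moving from a point of $\mathcal Z$ to a nearby unit vector changes $\zeta^Tz$ and $M(\lambda,z)$ by $O(1/k)$. Since $|B|\le k$, a constant factor in $\Gamma$ absorbs these changes. Both sides of (5) are homogeneous in $z$, so it holds for all $z$. $\square$

**Proof of Lemma 3.** The $\xi_i$ cancel in the definition of $h_u$, so
$$h_u=G(x_u)+e_j+\zeta(B_u,x_u)-\zeta(B_u,\lambda_j).$$
Fix $y\in C$ and put
$$z_u=x_u-y,\qquad p_u=G(x_u)^Tz_u,\qquad q_u=p_u+2d(y)+\gamma .$$
By convexity, $q_u\ge d(x_u)+d(y)+\gamma$. Then (3) and Lemma 1 give
$$\|z_u\|\le3\sqrt{q_u},\qquad M(x_u,z_u)\le q_u,\qquad M(\lambda_j,z_u)\le4\gamma+3d(x_u)+3d(y)\le4q_u .$$

Since $\Gamma/b_j\le10^{-4}\sqrt{q_u}$, inequality (5) bounds each of the two fluctuations, in the direction $z_u$, by
$$\big(\sqrt{12\cdot10^{-4}}+3\cdot10^{-4}\big)q_u\le0.04\,q_u .$$
Also $|e_j^Tz_u|\le|e_j^Tx_u|+|e_j^Ty|\le0.02\,q_u$. Hence
$$p_u\le h_u^Tz_u+0.1\,q_u .$$

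The second assumption implies $\gamma\ge10^8/k^2$, so Lemma 4 gives $\sum_u\pi_uh_u^Tz_u\le0.01\gamma$. With $p=\sum_u\pi_up_u$, we obtain
$$p\le0.01\gamma+0.1\big(p+2d(y)+\gamma\big).$$
Thus $p\le\gamma/8+d(y)$. Since $y$ was arbitrary, $\lambda_{j+1}$ is $(\gamma/8)$-good. $\square$

**Proof of Theorem 1.** We work on the event of Lemma 2. Let $K=A\ell^3$, where $A$ is a large absolute constant. Until $A$ is fixed, constants hidden by $\lesssim$ do not depend on it. Define
$$\gamma_j=\kappa+\frac{Kr_j}{t_j^2}\quad(W\le j\le J),\qquad\gamma_j=8^{W-j}\gamma_W\quad(1\le j<W).$$
By Lemma 5, $\gamma_j/8\le\gamma_{j+1}\le\gamma_j$.

For $j<J$ we have $\gamma_j\ge Km/k^2$. Since $m^{3/2}\ge\ell^{3/2}n^2k$, it follows that
$$\frac{\Gamma}{m\sqrt{\gamma_j}}\le\beta:=\frac{\Gamma k}{K^{1/2}m^{3/2}}\lesssim\frac1{A^{1/2}\,n\ell^2}. \tag{8}$$

We show by induction that $\lambda_j$ is $\gamma_j$-good. Every anchor is $6$-good, and $\gamma_1\ge8^{W-1}K/k\ge6$, so the claim holds for $j=1$.

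Suppose it holds up to some $j<J$. We check the assumptions of Lemma 3 with $\gamma=\gamma_j$. The first is the induction hypothesis. The second holds for large $A$, because
$$\frac\Gamma{b_j\sqrt{\gamma_j}}\le2T\beta\lesssim A^{-1/2}.$$
For the third, fix $y\in C$ and put $s=\gamma_j+d(y)$. By (3), $\|y\|\le\sqrt{2s}$.

*Case $j\le W$.* Let $B'$ be the second half of stage $j-1$, so $|B'|=m/2$. Then
$$e_j=\operatorname{avg}_{B'}\xi_i+\zeta(B',\lambda_j). \tag{9}$$
Lemma 1 gives $M(\lambda_j,y)\le3s$. Also $s\ge K/(Wm)\gtrsim A\ell/m$. By (4), (5) and (8),
$$|e_j^Ty|\lesssim\sqrt{s\ell/m}+(\sqrt\beta+\beta)s\lesssim A^{-1/4}s .$$

*Case $j>W$.* For $l\ge W$, let $I_l$ be the set of positions in stage $l$, and let $B_l'$ be its second half. Subtract $G(\lambda_{l+1})$ from (2) and multiply by $t_{l+1}$:
$$t_{l+1}e_{l+1}=t_le_l+\sum_{i\in I_l}\xi_i+m_l\,\zeta(I_l,\lambda_l)+t_{l+1}\big(\zeta(B_l',\lambda_{l+1})-\zeta(B_l',\lambda_l)\big).$$
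Sum this over $W\le l<j$ and use (9) for $e_W$. This expresses $t_je_j$ as the vector
$$X=t_W\operatorname{avg}_{B'_{W-1}}\xi_i+\sum_{i\le t_j}\xi_i-\sum_{i\le t_W}\xi_i$$
plus $O(\ell)$ terms of the form $\pm\tau\zeta(B,\lambda)$.

Since all the $\xi_i$ sum to zero, we may apply (4) to either side of position $t_j$. Thus
$$\|X\|\lesssim W\sqrt{m\ell}+\sqrt{r_j\ell}+\sqrt{Wm\ell}\lesssim\sqrt{\ell^3r_j}.$$
As $s\ge A\ell^3r_j/t_j^2$, this gives $|X^Ty|/t_j\lesssim A^{-1/2}s$.

In each of the other terms, $0\le\tau\le t_j$ and $|B|\ge m/2$. Moreover, $\lambda$ is $\gamma$-good for some $\gamma\ge\kappa$ such that
$$\tau^2(\gamma-\kappa)/|B|\le DK .$$
For a term from stage $l\ge W$, both anchors are $\gamma_l$-good, and Lemma 5 allows $D=32$. For the single term from (9), we have $\tau=t_W$ and $\gamma-\kappa=K/t_W$, which allows $D=2W$.

Lemma 1 gives $M(\lambda,y)\le3(\gamma-\kappa)+3s$. Since $s\ge Km/t_j^2$,
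$$\frac{\tau^2M(\lambda,y)}{t_j^2|B|}\lesssim\frac{DK}{t_j^2}+\frac sm\lesssim\frac{Ds}m .$$
Therefore (5) and (8) yield
$$\frac{\tau\,|\zeta(B,\lambda)^Ty|}{t_j}\lesssim\sqrt{\frac{D\Gamma s^{3/2}}m}+\frac{\Gamma s^{1/2}}m\le\big(\sqrt{D\beta}+\beta\big)s .$$
Summing all the terms gives
$$|e_j^Ty|\lesssim\big(A^{-1/2}+\ell\sqrt\beta\big)s\lesssim A^{-1/4}s .$$

In both cases, the third assumption holds once $A$ is large enough. Lemma 3 now shows that $\lambda_{j+1}$ is $\gamma_{j+1}$-good, which completes the induction.

Finally, $r_J<2m$ and $t_J\ge k/2$, so
$$d(\hat x)\le\gamma_J\le\kappa+\frac{8Km}{k^2}\lesssim\kappa+\ell^4(n/k)^{4/3}=\kappa+\varepsilon^2 .$$
Undoing the normalization gives (6). The choice $\mu=L\varepsilon/R$ gives the bound $LR\varepsilon$. If $\kappa(\mu)=0$, the bound on the distance follows from the definition of $\kappa$. $\square$

**Proof of Theorem 2.** In both parts, the curvature and Lipschitz assumptions force $R\le4L/\mu$. We bound the growth defect with probability at least $1-1/k$, and then apply Theorem 1 conditionally on the unordered sample.

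(a) Let $Q_i(x,y)=f_i(x)+f_i(y)-2f_i\big(\frac{x+y}2\big)$. It lies in $[0,L\|x-y\|]$, and its expectation is at least $\frac\mu4\|x-y\|^2$. By Bernstein's inequality, simultaneously for all $x,y\in\mathcal N$, the sample average of $Q_i(x,y)$ is at least half its expectation minus $O(L\|x-y\|n\ell/k)$.

Rounding arbitrary points to $\mathcal N$ costs $O(L^2/(\mu k^3))$. So for all $x,y\in C$,
$$\frac1k\sum_iQ_i(x,y)\ge\frac\mu{16}\|x-y\|^2-O\Big(\frac{L^2n^2\ell^2}{\mu k^2}\Big).$$
At $y=x^\star$, the left side is at most $F(x)-F(x^\star)$. Hence $\kappa(\mu/8)\lesssim L^2\varepsilon^2/\mu$. Both claims follow from (6) and the definition of $\kappa$.

(b) Apply Hoeffding's inequality to $f_i(x)-f_i(x^\circ)$ for $x\in\mathcal N$, and round as before. We obtain
$$F(x)-F(x^\circ)\ge\frac\mu4\|x-x^\circ\|^2-\mu\rho^2\qquad(x\in C),$$
where $\rho$ is a constant multiple of $(L/\mu)\sqrt{n\ell/k}$. Use this at $x$ and at $x^\star$, together with $F(x^\star)\le F(x^\circ)$:
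$$\|x-x^\star\|^2\le\frac8\mu\big(F(x)-F(x^\star)\big)+16\rho^2 .$$
So $\kappa(\nu)\le8\nu\rho^2$ for all $\nu\le\mu/4$. Now apply (6) with $\nu=\min\{\mu/4,\,L\varepsilon/\rho\}$ in place of $\mu$. $\square$

## C Counterexamples

**Proof of Theorem 3.** Take $(\mu,\rho)=(1/100,\,100/\sqrt k)$ for part (a), and $(\mu,\rho)=(0,1)$ for part (b). Let $Q$ be a fixed integer with $\log Q\ge802$. Draw $\theta$ uniformly from $\{1,\dots,Q\}$, and put
$$p=\frac{\rho\,\theta}{Q+1},\qquad q=\frac{20}{\sqrt k}.$$
Given $\theta$, let $f_i(x)=\phi_i(x)+\mu x^2/2$ be independent. Here $\phi_i(x)=|x-p|$ with probability $q$, and otherwise $\phi_i(x)=\pm x$ with a fair sign. The oracle returns right derivatives.

At any point, the right derivative of $\phi_i$ is a sign with mean $q$ or $-q$. Its relative entropy from a fair sign is at most $q^2$. By the chain rule, the observations carry at most $kq^2=400$ nats of information about $\theta$. Fano's inequality gives
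$$\mathbf P\Big(|\hat x-p|\ge\frac\rho{2Q+2}\Big)\ge\frac12 .$$

By Chebyshev's inequality, with probability at least $0.95$ there are at least $10\sqrt k$ kinked functions and the signs of the others sum to at most $5\sqrt k$ in absolute value. The quadratic terms contribute slope at most $\sqrt k$ to $\sum_if_i$ at $p$. On this event,
$$x^\star=p,\qquad F(x)-F(p)\ge4|x-p|/\sqrt k .$$

Both events hold with probability at least $0.45$. Fixing a suitable $\theta$ proves (a). Fixing a suitable unordered sample proves (b). $\square$

**Proof of Theorem 4.** Let $A$ be a large absolute constant, and set
$$Q=\lceil A(kS)^{2/3}\rceil,\qquad N=k/Q,\qquad s=\lfloor Q/100\rfloor .$$
Then $N\ge k^{1/9}/(2A)$, and $\sqrt s/N$ is within a constant factor of $A^{3/2}S$.

Divide $[0,1]$ into $Q$ equal cells. Draw independent fair signs $\theta_1,\dots,\theta_Q$, and mark in cell $j$ the point
$$p_j=\frac{j-1/2+\theta_j/6}Q .$$
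Each function has an independent uniform label $I_i\in\{1,\dots,Q\}$ and an independent fair sign $\sigma_i$:
$$f_i(x)=|x-p_{I_i}|+\sigma_ix+\frac{(x-1/2)^2}{200}.$$
Let $N_j$ be the number of functions with label $j$. By Chernoff's bound, all $N_j$ lie in $[N/2,2N]$ with probability $1-o(1)$. We restrict attention to this event.

*Locating the minimizer.* Put
$$u_j=\sum_{l<j}N_l-\sum_{l>j}N_l+\frac{N(j-1/2-Q/2)}{100},\qquad U_j=\Big\{u:|u-u_j|\le N_j-\frac N{600}\Big\}.$$
The subdifferential of $\sum_if_i$ at $p_j$ is the interval of radius $N_j$ centered at $u_j+\sum_i\sigma_i+\theta_jN/600$. So if $-\sum_i\sigma_i\in U_j$, then $x^\star=p_j$, whatever $\theta$ is. In that case we call $j$ the *selected cell*.

The intervals $U_j$ have lengths between $0.99N$ and $4N$, and consecutive ones are separated by gaps of length $N/75$. The intervals and gaps together cover $[-k,k]$.

Let $\mathcal H$ consist of all the labels, the first $k-s$ signs, and the algorithm's random string. Given $\mathcal H$, the variable $-\sum_i\sigma_i$ is unimodal on a lattice of spacing $2$, and its atoms have mass at most $s^{-1/2}$. Hence each cell is selected with conditional probability at most $3N/\sqrt s$.

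Apart from at most three gaps near the mode, each gap has at most $1/50$ of the probability of the adjacent interval on the side of the mode. So the probability that no cell is selected is at most $1/50+3N/\sqrt s$.

*Giving the algorithm a hint.* Group the cells into blocks of $H=\lceil30\sqrt s/N\rceil$ consecutive cells. Before the stream begins, tell the algorithm which block contains the selected cell, if there is one. We prove the lower bound even with this hint.

With probability at least $0.99$, the last $s$ signs sum to at most $10\sqrt s$ in absolute value. On this event, the selected cell lies in one of two blocks determined by $\mathcal H$. Let $Z$ be the pair of memory states reached after $k-s$ functions under these two hints. It has at most $2S$ bits.

*Bounding the information.* Call a cell *unseen* if its label does not occur among the last $s$ functions. The selected cell does not depend on the order of the sample. It therefore fails to be unseen with probability at most $2Ns/k\le1/50$.

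Let $\mathcal E$ be the event that a cell is selected, is unseen, and lies in one of the two blocks. For large $A$ and $k$, we have $\mathbf P(\mathcal E)\ge0.9$.

Condition on $\mathcal H$ and on the $\theta_j$ of the cells that are not unseen. The remaining $\theta_j$ are still independent fair signs, so
$$\sum_{j\text{ unseen}}I(\theta_j;Z)\le2S\log2 .$$
By Pinsker's inequality, any guess of $\theta_j$ from $Z$ is wrong with probability at least $\frac12-\sqrt{I(\theta_j;Z)/2}$.

The last $s$ signs are independent of $(\theta,Z)$, and they determine both $\mathcal E$ and the selected cell. Once they are fixed and $\mathcal E$ holds, the output depends only on $Z$. An output at distance less than $1/(6Q)$ from $p_j$ gives a correct guess of $\theta_j$. Averaging and applying Cauchy–Schwarz, we obtain for large $A$
$$\mathbf P\Big(\mathcal E,\ |\hat x-x^\star|\ge\frac1{6Q}\Big)\ge\frac{\mathbf P(\mathcal E)}2-\sqrt{\frac{3NS}{\sqrt s}}\ge\frac13 .$$
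Fixing a suitable $\theta$ proves (a).

For (b), use the hint to restrict the functions to the indicated block. This is an interval of length $H/Q$, after extending the last block past $1$ if necessary. Map it affinely onto $[0,1]$ and divide the functions by $3H/Q$, which makes them $1$-Lipschitz. Run the given algorithm on the resulting list.

On the event above, strong convexity shows that the gap in the rescaled problem is at least
$$\frac1{200\,(6Q)^2}\cdot\frac Q{3H}\gtrsim k^{-2/3}S^{-5/3}.$$
The block depends only on the unordered sample, and given that sample the order is uniform. Fixing a suitable $\theta$ and unordered sample proves (b). $\square$
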